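\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\MC}{MC}

\begin{document}

\title{Regularized Capacities of Entanglement Networks\\ from a Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cui, Ji, Yu and Zeng proved that the regularized maximal rank $\R$ of a
tensor network equals its min-cut, for every finite graph and all edge
dimensions. We give a short, self-contained proof by counting. Each vertex
keeps a random set of its local index values, of size roughly the square root
of their number, with a correction at the source and the sink. One union bound
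then produces an identity submatrix whose size is the min-cut, up to a factor
depending only on the number of vertices. The proof uses no flows or disjoint
paths, no rounding of dimensions, and no moments of singular values. Applied
to random parity checks, after rounding, the same count shows that the
regularized capacity $\Q$ of the repeater network with free classical
communication also equals the min-cut.
\end{abstract}

\section{Introduction}
\label{sec:intro}

How much entanglement a network can carry between two places is a basic
question both for quantum repeaters and for tensor
networks~\cite{CJYZ,CFSSM,HNQ}. A network $\Net=(G,d,S,T)$ consists of a
finite undirected graph $G=(V,E)$, possibly with parallel edges, a positive
integer dimension $d_e$ for each edge, and disjoint nonempty sets
$S,T\subset V$ of sources and sinks. We write
$\Net^{\boxtimes n}=(G,d^n,S,T)$ for $n$ joint uses of $\Net$.

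As in~\cite{CJYZ}, the sources act as one party and so do the sinks. We
therefore merge $S$ into one vertex $s$ and $T$ into one vertex $t$. These two
are the \emph{terminals}, and the other vertices are \emph{internal}. We also
delete loops, which changes none of the quantities below: a loop crosses no
cut, its state can be prepared locally, and in a tensor network it is either
absorbed into an internal tensor or contributes a fixed nonzero vector at a
terminal. From now on $m=|V|$.

A \emph{labeling} $x$ gives each edge $e$ one of $d_e$ labels. The
\emph{view} $x_v$ is the restriction of $x$ to the edges at $v$, so there are
$D_v=\prod_{e\ni v}d_e$ possible views at $v$. A tensor at $v$ is a complex
function $\T_v$ of the view. Contracting a choice of tensors at the internal
vertices gives the matrix
\begin{equation}
\label{eq:beta}
\beta_{\T}(a,b)=\sum_{x:\;x_s=a,\;x_t=b}\ \prod_{v\neq s,t}\T_v(x_v),
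\end{equation}
indexed by the views $a$ at $s$ and $b$ at $t$. The next two definitions are
those of~\cite{CJYZ}.

\begin{definition}
Let $\R_1(\Net)$ be the largest rank that $\beta_{\T}$ attains. The tensor
network capacity is
\begin{equation}
\R(\Net)=\lim_{n\to\infty}\R_1(\Net^{\boxtimes n})^{1/n}.
\end{equation}
\end{definition}

In the repeater network, the ends of each edge $e$ share a maximally entangled
state of dimension $d_e$. The vertices may use local operations and classical
communication (LOCC).

\begin{definition}
Let $\Q_1(\Net)$ be the largest dimension of a maximally entangled state of
$s$ and $t$ that LOCC can produce, exactly and with certainty. The repeater
network capacity is
\begin{equation}
\Q(\Net)=\lim_{n\to\infty}\Q_1(\Net^{\boxtimes n})^{1/n}.
\end{equation}
\end{definition}

Both capacities are known to equal the min-cut~\cite{CJYZ}. Our contribution
is a simpler proof for $\R$, given in Sec.~\ref{sec:cut}. We carry it over to
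$\Q$ in Sec.~\ref{sec:rep} and comment on the one-shot constants in
Sec.~\ref{sec:one}.

\section{Achieving the min-cut bound}
\label{sec:cut}

\begin{definition}
For $W\subseteq V$, let $c(W)$ be the product of $d_e$ over the edges with
exactly one end in $W$, an empty product being $1$. The min-cut $\MC(\Net)$ is
the least value of $c(W)$ over the sets $W$ that contain exactly one terminal.
\end{definition}

Take such a set $W$, and fix the labels on the edges leaving it. The sum
in~\eqref{eq:beta} then factors into a function of $a$ times a function of
$b$. So $\beta_{\T}$ is a sum of $c(W)$ matrices of rank at most one, which
gives the familiar bound
\begin{equation}
\label{eq:upper}
\R_1(\Net)\le\MC(\Net).
\end{equation}

The main theorem of Cui, Ji, Yu and Zeng~\cite[Theorem~5]{CJYZ} says that
regularization makes this bound tight. Their proof rounds the dimensions of
$\Net^{\boxtimes n}$ to powers of two and invokes a theorem of Cui, Freedman,
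Sattath, Stong and Minton~\cite[Theorem~3.8]{CFSSM}. That theorem is proved by
splitting the edges into parallel edges of equal dimension, applying Menger's
theorem, and routing an index along each of the resulting paths. A second
route, pointed out in~\cite{CJYZ}, goes through the coding theorem for
entanglement of assistance~\cite{SVW}. A third uses Haar or Gaussian random
tensors. One expands the fourth moment of the singular values as a sum over
cuts, as in Hayden et al.~\cite{HNQ}, and compares it with the second moment
to bound the rank, as in Hastings~\cite{Has}.

The following proof needs none of these tools. It makes $\beta_{\T}$ so sparse
that an identity submatrix can be read off.

\begin{theorem}
\label{th:R}
Every network $\Net$ with $m$ vertices satisfies
\begin{equation}
\label{eq:R}
2^{-m^2-2}\,\MC(\Net)\le\R_1(\Net)\le\MC(\Net).
\end{equation}
Consequently $\R(\Net)=\MC(\Net)$.
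\end{theorem}

\begin{IEEEproof}
Put $M=\MC(\Net)$ and $\eps=2^{-m}$. Mark each view at each vertex $v$
independently, with probability
\begin{equation}
\label{eq:p}
p_v=\begin{cases}
\eps\sqrt{1/D_v}, & v\text{ internal},\\
\eps\sqrt{M/D_v}, & v\in\{s,t\}.
\end{cases}
\end{equation}
These numbers are at most $1$ because $D_s,D_t\ge M$. For internal $v$, let
$\T_v$ be $1$ on marked views and $0$ elsewhere. A labeling \emph{survives} if
all its views are marked. A survivor is \emph{isolated} if no other survivor
shares its view at $s$ or its view at $t$.

Let $i(W)$ be the product of $d_e$ over the edges with both ends in $W$. Since
$\prod_{v\in W}D_v=i(W)^2c(W)$, we have
\begin{equation}
\label{eq:key}
i(W)\prod_{v\in W}p_v=\eps^{|W|}\sqrt{\frac{M^{|W\cap\{s,t\}|}}{c(W)}}.
\end{equation}
We make three observations.

1. \emph{The expected number of survivors is $\eps^mM$.} This
is~\eqref{eq:key} for $W=V$.

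2. \emph{Given that $x$ survives, it is isolated with probability at least
$1/4$.} Group the labelings $y\ne x$ that have $y_s=x_s$ or $y_t=x_t$ by the
set $W=\{v:y_v\ne x_v\}$. This set is nonempty and does not contain both
terminals, so there are fewer than $\frac34 2^m$ groups. A labeling in group
$W$ can differ from $x$ only on edges with both ends in $W$, so the group has
at most $i(W)$ members. Each survives with conditional probability
$\prod_{v\in W}p_v$. The chance that the group contains a survivor is thus at
most~\eqref{eq:key}. This is at most $\eps$, because $c(W)\ge M$ if $W$
contains one terminal and $c(W)\ge1$ if it contains none. Summing over the
groups gives less than $3/4$.

3. \emph{The isolated survivors index an identity submatrix of $\beta_{\T}$.}
If $x$ and $x'$ are isolated, then by~\eqref{eq:beta} the entry
$\beta_{\T}(x_s,x'_t)$ counts the survivors $y$ with $y_s=x_s$ and $y_t=x'_t$.
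Such a $y$ must equal both $x$ and $x'$. So the entry is $1$ if $x=x'$ and $0$
otherwise.

By the first two observations, some marking has at least
$\eps^mM/4=2^{-m^2-2}M$ isolated survivors. The third, together
with~\eqref{eq:upper}, gives~\eqref{eq:R}. Finally, $\Net^{\boxtimes n}$ has
$m$ vertices and min-cut $M^n$. Applying~\eqref{eq:R} to it and taking $n$th
roots shows that the limit $\R(\Net)$ exists and equals $M$.
\end{IEEEproof}

For example, take a path with one internal vertex and dimensions
$d_1\le d_2$, so that $\beta_{\T}$ is a random $d_1\times d_2$ matrix of zeros
and ones. On average the terminals keep $\eps d_1$ rows and
$\eps\sqrt{d_1d_2}$ columns, and this block contains $\eps^3d_1$ ones. That is
so few that most are alone in their row and column of the block, yet it is a
fixed fraction of the min-cut $d_1$.

We remark that two ideas in the proof are borrowed. Grouping collisions by the
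set of vertices that can tell two messages apart comes from the random network
coding argument of Ahlswede, Cai, Li and Yeung for directed
networks~\cite{ACLY}. Zeroing out indices at random to isolate a diagonal is
familiar from the work of Coppersmith and Winograd~\cite{CW}. In related work,
Vrana and Christandl~\cite{VC} isolate a diagonal shared by all vertices of a
network, using degenerations and orthogonal representations; for two terminals
they use Menger's theorem.

The ingredient that we have not seen used for this problem is the square-root
density~\eqref{eq:p}. It charges a factor $\sqrt{d_e}$ to each end of each
edge $e$. The edges inside any set $W$ then cancel in~\eqref{eq:key}, and only
its boundary remains. This is why no flow or orientation has to be found.

\section{The repeater network}
\label{sec:rep}

Theorem~\ref{th:R} is now fully proved. To obtain an LOCC protocol from it, we
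let the marks come from parity checks, so that every measurement outcome is as
good as the marked one. Random parity checks are standard in
hashing~\cite{CarW} and in entanglement distillation~\cite{BDSW}. The closest
construction for networks is that of random stabilizer
tensors~\cite[Sec.~9]{HNQ}.

\begin{theorem}
\label{th:Q}
Every network $\Net$ with $m$ vertices and edge set $E$ satisfies
\begin{equation}
\label{eq:Q}
4^{-|E|}\,2^{-m^2-2}\,\MC(\Net)\le\Q_1(\Net)\le\MC(\Net).
\end{equation}
Consequently $\Q(\Net)=\R(\Net)=\MC(\Net)$.
\end{theorem}

\begin{IEEEproof}
The initial state has Schmidt rank $c(W)$ between $W$ and its complement, and
LOCC cannot increase Schmidt rank. This gives the upper bound.

For the lower bound, replace each $d_e$ by the largest power of $4$ not
exceeding it, possibly $1$. The smaller maximally entangled state can be
distributed by teleportation through the larger one, and the min-cut drops by
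a factor of at most $4^{|E|}$. So we may assume that all $d_e$ are powers of
$4$, and prove $\Q_1(\Net)\ge2^{-m^2-2}M$ with $M=\MC(\Net)$.

Labels are now bit strings, and~\eqref{eq:p} reads $p_v=2^{-r_v}$ with $r_v$ a
positive integer. At each vertex choose, uniformly and independently, a linear
map $H_v$ from views to $\mathbb{F}_2^{r_v}$ and a vector
$h_v\in\mathbb{F}_2^{r_v}$. Mark the view $a$ if $H_va=h_v$. This has
probability $p_v$. Two distinct views $a,a'$ are both marked with probability
$p_v^2$, since $H_v(a-a')$ is uniform and $h_v$ is independent of $H_v$.

Observations 1 and 2 use only independence between vertices and pairwise
independence at each vertex, so they still hold. Fix a choice with at least
$2^{-m^2-2}M$ isolated survivors, and hence with at least one, say $x^0$. The
survivors form the coset $x^0+K$ of
\begin{equation}
K=\{x: H_vx_v=0\text{ for all }v\in V\},
\end{equation}
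so $|K|\ge2^{-m^2-2}M$. As $x^0$ is isolated, no nonzero element of $K$ has
zero view at $s$ or at $t$. Hence $x\mapsto x_s$ and $x\mapsto x_t$ are
injective on \emph{every} coset of $K$.

Up to normalization, the initial state is $\sum_x\bigotimes_v\ket{x_v}$. Each
vertex measures the parities $H_vx_v$, which restricts the sum to some coset
$L$ of $K$. Each internal vertex then measures all its qubits in the Hadamard
basis, with outcome $z_v$. The terminals are left with
\begin{equation}
\frac1{\sqrt{|K|}}\sum_{x\in L}
(-1)^{\sum_{v\ne s,t}z_v\cdot x_v}\ket{x_s}\ket{x_t}.
\end{equation}
By injectivity, this state is maximally entangled of dimension $|K|$ whatever
the outcomes. Once they are announced, local unitaries bring it to standard
form. This proves~\eqref{eq:Q}. Applying it to $\Net^{\boxtimes n}$ and taking
$n$th roots gives $\Q(\Net)=\MC(\Net)$.
\end{IEEEproof}

\section{One-shot constants}
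\label{sec:one}

Some loss in~\eqref{eq:R} is unavoidable, since there is a network with
$\R_1=7$ and $\MC=8$~\cite{CFSSM}. We chose $\eps$ to keep the count short.
One may instead take $\eps=1/(2m)$ in the proof of Theorem~\ref{th:R} and keep
the bound $\eps^{|W|}$ for each group. The sum in Observation~2 is then at
most $(1+\eps)^m-1<2/3$, which gives
\begin{equation}
\R_1(\Net)\ge\tfrac13(2m)^{-m}\MC(\Net).
\end{equation}

The earlier methods retain advantages for a single use of the network. The
moment method gives a better constant, and Menger's theorem gives
$\R_1=\MC$ exactly when all dimensions are powers of one
integer~\cite{CFSSM}. For the regularized capacities, any factor independent
of the edge dimensions is enough.

\end{document}
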